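\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lrel}{\bm\Lambda_{rel}^{N,M}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Short Stability Proof for Joint Scheduling and Broadcasting over Time-correlated ON/OFF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that learns its channels only from ARQ feedback can use channel memory to decide whom to serve. For $N$ independent, positively correlated ON/OFF Markov channels, with transition probabilities bounded away from zero and at most $M$ data transmissions per slot, Ouyang, Eryilmaz and Shroff proposed a frame-based index policy that sometimes broadcasts a dummy packet. Their main theorem says that, as $M$ grows, this policy approaches the stability region available under an average constraint of $M$ transmissions. Stability is understood at frame boundaries.

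We give a short, self-contained proof of this theorem. The belief after a failed transmission is concave in the waiting time, and Whittle's indices can be read off the chords of this curve. One counting inequality then compares the policy directly with every stabilizing policy, with no indexability theory or dynamic programming. The proof gives the original margin for every truncation size. It also gives a multiplicative guarantee whose loss, for suitable parameters, is $O(\sqrt{\log M/M})$ uniformly in $N$.
\end{abstract}

\section{Introduction}

A wireless scheduler that sees the current channel states can stabilize its queues by a maximum-weight rule \cite{TE}. When the states are revealed only by ARQ feedback, each transmission is also a measurement, and the problem becomes a restless bandit \cite{Whittle} coupled to queues. For ON/OFF Markov channels, Liu and Zhao \cite{LZ} proved indexability and computed Whittle's index. Ouyang, Eryilmaz and Shroff weighted this index by queue lengths to obtain a throughput-optimal policy under an average constraint on transmissions \cite{OESrel}.

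In \cite{OES}, the same authors treat the stringent constraint of $M$ transmissions in each slot. Their main result, \cite[Proposition 2]{OES}, is that a joint scheduling and broadcasting policy asymptotically achieves the stability region of the average constraint. Its proof imports indexability and three further results from earlier papers: optimality of a threshold policy, a bound on the throughput lost by truncating the belief space, and a uniform finite-horizon convergence bound. It then compares two transmission budgets by a user-removal argument, and concludes with a Chernoff bound and a Lyapunov drift. We are not aware of another proof. Later asymptotic optimality results for restless bandits, such as \cite{Hong,Zhang}, concern average rewards under other policies.

This paper proves the result for the same policy from first principles. The contributions are the following.
\begin{itemize}
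\item We replace the indexability and optimality theory by a count of ACKs against a line lying above the belief curve (Lemma~\ref{lem:line}).
\item We handle truncation and the reduced budget in one step. A threshold policy that spends a given fraction of the budget earns at least that fraction of any supportable weighted throughput (Lemma~\ref{lem:rel}). No optimal policy is constructed and no users are removed.
\item We bound the service in a finite frame directly (Lemmas~\ref{lem:mix} and~\ref{lem:frame}). This gives a multiplicative stability guarantee (Proposition~\ref{prop:mult}), which implies the theorem of \cite{OES} without its lower bound on the truncation size (Proposition~\ref{prop:main}).
\end{itemize}

The closest precedent for Lemma~\ref{lem:line} is the linear programming analysis of Guha, Munagala and Shi \cite[Section 2]{GMS}. They note the concavity of the belief curve and compute the rates of the rules that wait a fixed time after a failure. Our counting inequality is a finite-horizon form of weak duality for their program, and the chords supply explicit dual solutions. A horizontal line gives the constant in the outer bound of Li and Neely \cite{LN}. Pricing the budget goes back to Whittle \cite{Whittle}, and the view of an index as a marginal rate is developed by Ni\~no-Mora \cite{NM}. The policy, the Chernoff step and the quadratic frame drift are taken from \cite{OES}. Beyond elementary probability, we use only the renewal-reward theorem and the criteria of Doeblin and Foster.

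\section{System Model}

\subsection{Downlink Scheduling Problem}

There are $N$ users. Their channels $C_i[t]\in\{0,1\}$ are independent stationary Markov chains whose transition probabilities satisfy
\[
p^i_{11}>p^i_{01}>\delta,\qquad p^i_{10}>\delta
\]
for a fixed $\delta>0$. In particular $\delta<1/2$. The packet arrivals $A_i[t]$ are i.i.d.\ in time, with mean $\lambda_i$ and finite second moment, and are independent across users and of the channels. Starting from fixed values, the queues follow
\[
q_i[t+1]=(q_i[t]-a_i[t]C_i[t])^++A_i[t],
\]
where $a_i[t]\in\{0,1\}$ is chosen from past observations. The \emph{stringent constraint} is $\sum_i a_i[t]\le M$ for every $t$, where $M\le N$ is a positive integer.

We say that a user is \emph{probed} in a slot if it reports its channel state at the end of that slot, by an ACK for state $1$ or a NACK for state $0$. A scheduled user is always probed, even if its queue is empty.

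\subsection{Belief Value Evolution}

Given the observations before slot $t$, the states $C_i[t]$ are independent. Their conditional means $\pi_i[t]$ are the \emph{beliefs}. When discussing one user we drop the index $i$, and write
\[
s=p_{10},\qquad \gamma=p_{11}-p_{01},\qquad b=\frac{p_{01}}{p_{01}+s},\qquad b_j=b(1-\gamma^j)\quad(j\ge0).
\]
If the latest report was a NACK $j$ slots ago, the belief is $b_j<b$. Otherwise it lies in $[b,1-s]$. The possible beliefs form a countable subset of $[\delta,1-\delta]$.

\subsection{Network Stability Regions}

A queue is stable if its length converges in distribution. A frame-based policy is periodic in time, and for such a policy this definition is applied to the queues sampled at frame boundaries, as in \cite[Section V, Remark (1) after the algorithm]{OES}.

The region $\Lrel$ is the closure of the set of arrival rates that can be stabilized, probing only scheduled users, under the \emph{relaxed constraint}
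\begin{equation}\label{eq:relaxed}
\limsup_{n\to\infty}\frac1n\,\E\sum_{t<n}\sum_{i}a_i[t]\le M.
\end{equation}
If a policy stabilizes the rates $\bm\lambda'$, then $q_i[n]/n\to0$ in probability. By the law of large numbers for the arrivals,
\begin{equation}\label{eq:necessary}
\liminf_{n\to\infty}\frac1n\,\E\sum_{t<n}a_i[t]C_i[t]\ge\lambda_i'.
\end{equation}
In particular, $\lambda'_i\le b^i<1$ for every $\bm\lambda'\in\Lrel$.

\section{Weighted Sum-throughput under the Relaxed Constraint}

\subsection{Whittle's Index and the Chords of the Belief Curve}

The policy uses the index\footnote{The second value equals $p_{01}/[(1-p_{11})(1+p_{01}-p_{11})+p_{01}]$; compare \cite[Lemma 2.6]{GMS}. In \cite{OES,OESrel} the last $p_{01}$ is misprinted as $p_{11}$, which would contradict the monotonicity of the index stated there.}
\[
W(b_j)=W_j:=\frac{(j+1)(b_j-b_{j+1})+b_{j+1}}{s+j(b_j-b_{j+1})+b_{j+1}},\qquad
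W(\pi)=W_\infty:=\frac{b}{s+b}\quad(\pi\ge b).
\]
We treat these formulas as a definition. The line through $(j,b_j)$ and $(j+1,b_{j+1})$, called \emph{chord $j$}, has slope $d_j=b_{j+1}-b_j$ and intercept $c_j=b_j-jd_j$. Substitution gives
\begin{equation}\label{eq:chord}
W_j=\frac{c_j}{s+c_j+d_j}.
\end{equation}
The sequence $b_j=b(1-\gamma^j)$ is strictly concave, so each of these lines lies on or above the whole sequence. Also $d_j\downarrow0$ and $0=c_0<c_1<\cdots\uparrow b$. Hence $0=W_0<W_1<\cdots\uparrow W_\infty$.

\subsection{Threshold Rule for a Single User}

Fix a weight $r\ge0$, a threshold $\omega\ge0$ and $\rho\in[0,1]$. The \emph{threshold rule} probes the user when $rW(\pi[t])>\omega$, and probes it with probability $\rho$, using an independent coin, when $rW(\pi[t])=\omega$. Let $\alpha$ and $v$ be its long-run rates of probes and of ACKs. There are three cases.

\emph{Case 1: $\omega<rW_\infty$.} Let $L\ge1$ be least with $\omega\le rW_L$. An ACK is followed by a probe in the next slot. A NACK is followed by a probe $J$ slots later. Here $J=L$, except that $J=L+1$ with probability $1-\rho$ if $\omega=rW_L$. Put $x=\E J$ and $m=\E[b_J]/s$. A cycle from one NACK to the next has $m$ ACKs on average and mean length $x+m$. By the renewal-reward theorem,
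\begin{equation}\label{eq:rates}
\alpha=\frac{1+m}{x+m},\qquad v=\frac{m}{x+m}.
\end{equation}

\emph{Case 2: $\omega\ge rW_\infty$ and $\omega>0$.} The user is never probed after a NACK, so $\alpha=v=0$.

\emph{Case 3: $\omega=r=0$.} The probes are independent coin tosses, so $\alpha=\rho$ and $v=\rho b$.

\begin{lemma}\label{lem:line}
Under any policy, let $Y_n$ and $Z_n$ be the expected numbers of ACKs and NACKs of the user in the first $n$ slots. Then
\[
\limsup_{n\to\infty}\frac{rY_n-\omega(Y_n+Z_n)}{n}\le rv-\omega\alpha .
\]
In particular $rv-\omega\alpha\ge0$, as the policy that never probes shows.
\end{lemma}

\pf Take $c,d\ge0$ with $b_j\le c+dj$ for all $j$. The number $Y_n$ is the expected sum of the beliefs at the probes. The belief at the first probe is at most $1$. At a later probe it is at most $1-s$ if the previous report was an ACK, and at most $c+dj$ if that report was a NACK $j$ slots earlier. In the latter event, the $j$ slots preceding the probe contain no ACK, and these blocks of slots are disjoint. Therefore
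\[
Y_n\le1+(1-s)Y_n+cZ_n+d(n-Y_n),
\]
that is,
\begin{equation}\label{eq:count}
(s+c+d)Y_n-c(Y_n+Z_n)\le dn+1.
\end{equation}

Case 3 is trivial, and Case 2 follows by taking $(c,d)=(b,0)$. In Case 1 we have $W_{L-1}\le\omega/r\le W_L$. Rotate a line about $(L,b_L)$ from chord $L-1$ to chord $L$. All its positions are admissible in \eqref{eq:count}. By \eqref{eq:chord}, one of them has $c/(s+c+d)=\omega/r$; we take chord $L$ itself if $\omega=rW_L$. Then $b_J=c+dJ$ always, so $sm=c+dx$. By \eqref{eq:rates}, this says
\[
(s+c+d)v-c\alpha=d.
\]
Substitute this for $d$ on the right of \eqref{eq:count}, and multiply by $r/[n(s+c+d)]$. \done

\subsection{Policy with Truncated Parameters}

Fix weights $\mathbf r\ge\mathbf 0$, a budget $0<K\le M$ and an integer $\tau\ge1$. All users follow the threshold rule, with their own weights and a common pair $(\omega,\rho)$. This pair is chosen in a fictitious model, where a channel left unprobed for $\tau$ slots is reset to its stationary law. If $\alpha_i^\tau$ denotes the probing rate in that model, the pair is required to satisfy
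\begin{equation}\label{eq:calibrate}
\sum_i\alpha_i^\tau=K.
\end{equation}
Solving this equation is the task of the routine $G^\tau(\mathbf r,N,K)$ in \cite{OES}; see \cite[Eq.~(10)]{OESrel}. A solution exists: as $\omega$ runs up through the finitely many weighted indices of the fictitious model, with $\rho$ falling from $1$ to $0$ at each, the sum moves continuously from $N$ to $0$. We fix any solution for each $\mathbf r$. The rates $\alpha_i,v_i$ always refer to the true channels. Put
\[
h_i(\tau)=\frac{s^i+b^i}{s^i\tau+b^i},\qquad h(\tau)=\sum_ih_i(\tau)\le\frac{N}{\delta\tau}.
\]

\begin{lemma}\label{lem:rel}
If \eqref{eq:calibrate} holds, then

\noindent(i) $K-h(\tau)\le\sum_i\alpha_i\le K$;

\noindent(ii) $\sum_ir_iv_i\ge\frac{K-h(\tau)}{M}\sum_ir_i\lambda_i'$ for every $\bm\lambda'\in\Lrel$.
\end{lemma}

\pf (i) We show that $\alpha_i\le\alpha_i^\tau\le\alpha_i+h_i(\tau)$. For $x\ge1$, the ratio $(1+m)/(x+m)$ is decreasing in $x$ and nondecreasing in $m$. In Case 1, truncation replaces $(J,b_J)$ by $(\tau+1,b)$ whenever $J>\tau$, so $\alpha^\tau\ge\alpha$. In Case 2, $\alpha=0$. The two rates agree in Case 3, and in Case 1 with $L<\tau$.

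In all other situations a NACK is followed by a wait of at least $\tau$. Unless $\alpha^\tau=0$, a fictitious cycle then has $m\le b/s$ ACKs on average and mean length at least $\tau+m$. Thus $\alpha^\tau\le(1+b/s)/(\tau+b/s)=h_i(\tau)$.

(ii) By continuity, we may assume that some policy obeying \eqref{eq:relaxed} stabilizes $\bm\lambda'$. Let $\Gamma=\sum_i(r_iv_i-\omega\alpha_i)\ge0$ and $\bar\alpha=\sum_i\alpha_i\le M$. Summing Lemma~\ref{lem:line} over the users and using \eqref{eq:relaxed}--\eqref{eq:necessary} gives $\sum_ir_i\lambda'_i\le\Gamma+\omega M$. Hence
\[
\sum_ir_iv_i=\Gamma+\omega\bar\alpha\ge\frac{\bar\alpha}{M}(\Gamma+\omega M)\ge\frac{\bar\alpha}{M}\sum_ir_i\lambda_i',
\]
and (i) completes the proof. \done

\section{Throughput under the Stringent Constraint}

\subsection{Policy with Joint Scheduling and Broadcasting}

The policy $\phi^\tau_{str}(\mathbf r,N,M,K)$ of \cite{OES} chooses $(\omega,\rho)$ by \eqref{eq:calibrate} and then acts as follows in each slot.
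\begin{enumerate}
\item The users selected by their threshold rules become \emph{candidates}.
\item With at most $M$ candidates, all of them are scheduled. With more, no data is sent and a dummy packet is broadcast.
\item In both events, exactly the candidates are probed.
\end{enumerate}
The stringent constraint holds by step 2. By step 3, the reports of a user depend only on its own channel and coins. Given the initial beliefs, the report processes of different users are therefore independent.

\subsection{Performance over a Finite Horizon}

Let $\nu_{i,t}$ be the law of the outcome of user $i$ in slot $t$, on the set (ACK, NACK, not probed). Let $\nu_i=(v_i,\alpha_i-v_i,1-\alpha_i)$. We write $\|\nu-\nu'\|=\max_E|\nu(E)-\nu'(E)|$ for total variation distance.

\begin{lemma}\label{lem:mix}
There is a function $\eta(T)\to0$, depending only on $\delta$, such that for every threshold rule and every initial belief,
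\[
\frac1T\sum_{t<T}\|\nu_{i,t}-\nu_i\|\le\eta(T).
\]
\end{lemma}

\pf A user with a short wait forgets its initial belief during a run of ON slots, and a user with a long wait is seldom probed. Appendix~\ref{app:mix} gives the two estimates. \done

From now on $M/2<K\le M$, and
\[
\varepsilon=\exp\Big(-\frac{(M-K)^2}{3K}\Big).
\]

\begin{lemma}\label{lem:frame}
Under $\phi^\tau_{str}(\mathbf r,N,M,K)$, for all weights and initial beliefs, the offered service $S_i=\sum_{t<T}a_i[t]C_i[t]$ satisfies
\[
\E S_i/T\ge(1-\varepsilon)v_i-N\eta(T).
\]
\end{lemma}

\pf First let the outcomes in a slot have law $\nu_1\otimes\cdots\otimes\nu_N$, and let $\Theta$ count the candidates. Apply Markov's inequality to $(M/K)^\Theta$. Since $\sum_i\alpha_i\le K$, and $\ln u\ge2(u-1)/(u+1)$ for $u\ge1$,
\[
\Pr(\Theta\ge M)\le\Big(\frac KM\Big)^M\prod_i\Big(1+\alpha_i\frac{M-K}{K}\Big)
\le\Big(\frac KM\Big)^Me^{M-K}\le e^{-(M-K)^2/(M+K)}\le\varepsilon.
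\]
We have $a_iC_i=1$ exactly when user $i$ reports an ACK and fewer than $M$ other users are candidates. By independence, this has probability at least $(1-\varepsilon)v_i$. The true law in slot $t$ is also a product, so the true probability differs by at most $\sum_{k}\|\nu_{k,t}-\nu_k\|$. Average over $t$ and apply Lemma~\ref{lem:mix}. \done

\section{Stability of the Queue-based Policy over Time Frames}

The policy $\text{Frame}_\tau(T,N,M,K)$ of \cite{OES} runs $\phi^\tau_{str}(\mathbf q[kT],N,M,K)$ in slots $kT,\dots,(k+1)T-1$, for $k=0,1,\dots$. Beliefs carry over from one frame to the next.

\begin{proposition}\label{prop:mult}
Let $\tau\ge1$ and $M/2<K\le M$, and put
\[
\kappa=(1-\varepsilon)\,\frac{K-h(\tau)}{M}.
\]
Suppose that some $\bm\lambda'\in\Lrel$ satisfies $\lambda_i<\kappa\lambda_i'$ for all $i$. Then there is $T_0$ such that all queues are stable under $\text{Frame}_\tau(T,N,M,K)$ for every $T>T_0$. More precisely, $\mathbf q[kT+j]$ converges in distribution as $k\to\infty$ for each $0\le j<T$, and
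$\limsup_n\frac1n\sum_{t<n}\sum_i\E q_i[t]<\infty$.
\end{proposition}

\pf Choose $\zeta>0$ with $\lambda_i+2\zeta\le\kappa\lambda_i'$ for all $i$, and $T_0$ with $N\eta(T)\le\zeta$ for $T>T_0$. Consider a frame that starts with queues $\mathbf q$ and any beliefs. Lemmas~\ref{lem:rel}(ii) and~\ref{lem:frame}, with $\mathbf r=\mathbf q$, give
\begin{equation}\label{eq:surplus}
\sum_iq_i\,\E S_i\ge T\sum_iq_i(\kappa\lambda_i'-\zeta)\ge T\sum_iq_i(\lambda_i+\zeta).
\end{equation}
The standard quadratic drift argument now applies. It is written out in Appendix~\ref{app:drift}. \done

We now deduce the main theorem of \cite{OES}. Its margin is expressed through
\[
f(\tau)=\sum_if_i(\tau),\qquad f_i(\tau)=\frac{s^i+b^i_\tau}{s^i\tau+b^i_\tau},\qquad
l(M,K)=1-(1-\varepsilon)\Big[1-\frac{M-K}{\delta(K-1)}\Big]^+ .
\]
The last formula presupposes $K>1$, which follows from $K>M/2$ once $M\ge2$.

\begin{proposition}\label{prop:main}
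Let $\tau\ge1$, $M\ge2$ and $K=M-g(M)$, where $g(M)\ge0$.

\noindent(i) If $K>M/2$ and $\bm\lambda+\big(f(\tau)+2l(M,K)\big)\mathbf 1\in\Lrel$, then there is $T_0$ such that, for every $T>T_0$, all queues are stable under $\text{Frame}_\tau(T,N,M,K)$ in the sense of Proposition~\ref{prop:mult}. Moreover $f(\tau)\to0$ as $\tau\to\infty$.

\noindent(ii) If $g(M)/M\to0$ and $g^2(M)/M\to\infty$ as $M\to\infty$, then $l(M,M-g(M))\to0$.
\end{proposition}

\pf Write $l=l(M,K)$ and $y=(M-K)/[\delta(K-1)]$. The two limits follow from $f(\tau)\le N/(\delta\tau)$ and $0\le l\le\varepsilon+y$.

For stability, let $\bm\lambda'=\bm\lambda+(f(\tau)+2l)\mathbf 1$. Since $\lambda'_i\le b^i<1$, we have $f(\tau)\le\min_ib^i$ and $l<1/2$.

The first of these bounds gives $h(\tau)\le1$. Indeed, for user $i$ put $u=\tau(1-\gamma)$, so that $s\tau=(1-b)u$. From $\gamma^\tau\le e^{-u}\le1/(1+u)$ we get $b_\tau\ge bu/(1+u)$, and hence $1+s\tau/b_\tau\le(1+s\tau)/b$. Thus
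\[
f_i(\tau)=\frac{1+s/b_\tau}{1+s\tau/b_\tau}\ge\frac{s+b}{1+s\tau}\ge b\,h_i(\tau),
\]
and summing gives $h(\tau)\le f(\tau)/\min_ib^i\le1$.

The second bound and the definition of $l$ give $\varepsilon\le l<1/2$ and $y\le l$. So $(M-K)^2>3K\ln2>1$. Using $\delta<1/2$,
\[
1-\kappa\le\varepsilon+\frac{M-K+h(\tau)}{M}\le\varepsilon+\frac{2(M-K)}{M}\le\varepsilon+y\le2l.
\]
Therefore $\kappa\lambda'_i\ge\lambda'_i-2l=\lambda_i+f(\tau)>\lambda_i$, and Proposition~\ref{prop:mult} applies. \done

\noindent\textbf{Remarks:}

\noindent(1) Proposition~\ref{prop:main} is \cite[Proposition 2]{OES} with its hypothesis $\tau\ge\tau_0$ removed.

\noindent(2) The coordinates of a vector in $\Lrel$ sum to at most $M$, so the additive hypothesis can hold only if $2lN\le M$. Proposition~\ref{prop:mult} has no such limitation. Take $\tau\ge N/\delta$ and $K=M-\sqrt{3M\ln M}$, with $M$ large enough that $K>M/2$. Then $h(\tau)\le1$ and $\varepsilon\le1/M$, so for every $N\ge M$,
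\[
\kappa\ge1-\sqrt{\frac{3\ln M}{M}}-\frac2M .
\]

\section{Conclusion}

The stability guarantee for joint scheduling and broadcasting follows from the concavity of the belief after a NACK. A supporting line bounds the throughput of every policy, and the threshold rule attains that bound. The remaining losses are the unspent part of the budget and the probability of a dummy broadcast, which give the two factors of $\kappa$. We have not tried to optimize the frame length $T_0$.

\appendices

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We use Doeblin's criterion \cite[Chapter 16]{MT}. Suppose a Markov chain has a state $z$ with $P^H(x,z)\ge\beta>0$ for all $x$. Then it has a unique stationary law, and its law at time $t$ is within $(1-\beta)^{\lfloor t/H\rfloor}$ of that law in total variation.

Fix an integer $H\ge1$, and write $\Sigma=\sum_{t<T}\|\nu_{i,t}-\nu_i\|$.

\emph{Short waits.} In Case 1 with $L<H$, the user is probed within the first $H$ slots, whatever its initial belief. With probability at least $\delta^H$ the channel is ON in all these slots, and then $\pi[H]=p_{11}$. So the belief chain satisfies Doeblin's criterion with $\beta=\delta^H$. The outcome in a slot is drawn from the belief by a fixed kernel, and its stationary law is the vector $\nu_i$ of long-run rates. Hence $\Sigma\le H\delta^{-H}$. In Case 3, directly, $\Sigma\le\sum_t\gamma^t\le1/\delta$.

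\emph{Long waits.} In Case 1 with $L\ge H$, and in Case 2, there are at most $1+T/H$ NACKs in $T$ slots. Each probe gives a NACK with conditional probability at least $\delta$. The expected number of probes is thus at most $(1+T/H)/\delta$, and letting $T\to\infty$ gives $\alpha\le1/(\delta H)$. Since $\|\nu_{i,t}-\nu_i\|\le\Pr(\text{probe in slot }t)+\alpha$, we get $\Sigma\le1/\delta+2T/(\delta H)$.

The lemma therefore holds with
\[
\eta(T)=\inf_{H\ge1}\Big(\frac{H\delta^{-H}}{T}+\frac{2}{\delta H}\Big),
\]
which tends to $0$ as $T\to\infty$. \done

\section{Drift Argument for Proposition~\ref{prop:mult}}\label{app:drift}

The pairs $(\mathbf q[kT],\bm\pi[kT])$ form a time-homogeneous Markov chain on a countable set. Let $V=\frac12\sum_iq_i^2$ and $|\mathbf q|=\sum_iq_i$. If $U_i$ packets arrive for user $i$ during a frame, its queue at the end of the frame is at most $(q_i-S_i)^++U_i$. Squaring, and using $S_i\le T$ and \eqref{eq:surplus}, gives
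\[
\E[\Delta V\mid\mathbf q,\bm\pi]\le B+\sum_iq_i(T\lambda_i-\E S_i)\le B-\zeta T|\mathbf q|,\qquad B=\frac12\sum_i(T^2+\E U_i^2).
\]
Summing over frames bounds the time average of $\E|\mathbf q[kT]|$. Within a frame the mean backlog grows by at most $T\sum_i\lambda_i$, so the time average of $\E|\mathbf q[t]|$ is bounded too.

For convergence in distribution we use Foster's criterion in the following form \cite[Chapters 11 and 13]{MT}. Suppose the drift of a finite function $V\ge0$ is at most $-1$ outside a set $D$, and that $V$ and its drift are bounded above on $D$. Suppose also that a state $z$ has $P(z,z)>0$ and $\inf_{x\in D}P^n(x,z)>0$ for some $n$. Then the chain converges in total variation to a stationary law from every initial state.

Take $D=\{|\mathbf q|\le R\}$ with $R=\lceil(B+1)/(\zeta T)\rceil$, and $z=(\mathbf 0,(p^i_{01})_i)$. Since every $\lambda_i<1$, a frame has no arrivals with some probability $p_0>0$, independently of its probes and channels.
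\begin{itemize}
\item If $\mathbf q\ne\mathbf 0$, then by \eqref{eq:surplus} some nonempty queue has $\E S_i\ge\zeta T$, and so $\Pr(S_i\ge1)\ge\zeta$. Thus $|\mathbf q|$ decreases with probability at least $p_0\zeta$.
\item If $\mathbf q=\mathbf 0$, then \eqref{eq:calibrate} forces $\omega=0$ and $\rho=K/N$. With probability at least $p_0(\delta K/N)^N$, nothing arrives and every user reports a NACK in the last slot of the frame. The next state is then $z$.
\end{itemize}
So the criterion holds with $n=R+1$. Finally, $\mathbf q[kT+j]$ is obtained from the state at time $kT$ through a kernel that does not depend on $k$, so it also converges in distribution. \done

\end{document}
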